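\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{thmU}{Theorem~\ref{thm:upper} (informal)}
\newtheorem*{thmL}{Theorem~\ref{thm:lower}}
\newtheorem*{thmP}{Theorem~\ref{thm:parity}}
\theoremstyle{definition}
\newtheorem{Def}{Definition}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\veps}{\varepsilon}
\newcommand{\pimax}{\pi_{\max}}
\newcommand{\AMO}{\mathcal{AMO}}
\newcommand{\CC}{\textnormal{\textsc{CompressedCover}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{How Much Must a Contextual Bandit Learner Remember?}
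\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal regret for i.i.d.\ contextual bandits can be obtained by keeping a
weight for every policy, or by keeping the history of all $T$ rounds for a
classification oracle. We bound, for every policy class, how much must be
kept. The discrepancy of the class determines a fraction $f$ to which a sample
of size $T$ can be thinned. For a fixed number of actions and up to logarithmic
factors, an oracle-efficient learner attains optimal regret with $fT$ bits, and
no learner, however slow, attains it with fewer than $f^2T$ bits. Linear
classifiers need about $T^{1/3}$ bits or more in the plane, and nearly $T$ bits
in $\log_2T$ dimensions. For an explicit class with $K$ actions we determine
the tradeoff between memory and regret up to one logarithmic factor.
\end{abstract}

\section{INTRODUCTION}

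A contextual bandit learner goes through three steps in each of $T$ rounds:
\begin{enumerate}
\item It is shown a context $x$.
\item It picks one of $K$ actions.
\item It is told the reward of that action, and of no other.
\end{enumerate}
When contexts and rewards are i.i.d., the learner can earn within roughly
$\sqrt{KT\ln N}$ of the best of $N$ policies, with no assumption on how rewards
depend on contexts.

There is also a fourth step, in which the learner decides what to carry into
the next round. EXP4 \citep{EXP4} carries $N$ weights. \citet{Monster} showed
how to avoid any work proportional to $N$ by calling a cost-sensitive
classification oracle. Their algorithm carries the whole history instead. One
would like a learner that holds a few policies, updates them, and throws each
example away.

We show that such a learner cannot have optimal regret even for linear
classifiers in two dimensions. More generally, we relate the memory needed for
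any policy class to its \emph{hereditary discrepancy}, which measures how evenly
a set of contexts can be split in two from the point of view of all policies at
once. The lower bounds are unconditional. They apply to learners that know the
class, have unlimited time, and may act unlike any policy in the class.

\subsection{PREVIOUS WORK AND MOTIVATION}

Work on oracle-efficient bandits has concentrated on regret and oracle calls.
\citet{Taming} reduced the number of calls to about $\sqrt{KT/\ln N}$, still
storing the history. Recent results give first-order bounds \citep{Marinov} and
allow adversarial rewards \citep{BH}. Small memory is possible without contexts
\citep{Liau}; see also \citet{Huang} and \citet{Brukhim}. It is also possible
when rewards follow a model that can be fitted online \citep{SquareCB}. We make
no such assumption.

Lower bounds on memory for learning are mostly of two kinds.
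\begin{enumerate}
\item Unstructured Experts. With $N$ experts, full information and $S$ bits,
the best regret is about $\sqrt{NT/S}$ \citep{Shamir,SWXZ,PR}. Here a single
example is $N$ bits long, so these bounds concern learners that cannot hold
even one example. \citet{DS} obtain related bounds with shorter examples, for
detecting one of many weak correlations.
\item Particular Classes. Learning a parity of $p$ bits from subexponentially
many examples takes $\Omega(p^2)$ bits \citep{Raz}. If each label is right with
probability $1/2+\veps$, it takes $\Omega(p^2/\veps)$ bits \citep{GKLR}, and the
latter authors conjecture $\Omega(p^2/\veps^2)$. At the accuracy
$\veps\approx T^{-1/2}$ that optimal regret requires, this is the difference
between $\sqrt T$ and $T$. \citet{BBS} treat certain sparse linear models.
\end{enumerate}
For general classes, \citet{GLM} relate bounded-memory learning to the
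statistical query dimension, in a regime that allows far more than the optimal
number of examples. We know of no earlier bound for general classes at the
optimal rate.

Several of our tools come from elsewhere. Summarizing a stream by repeated
low-discrepancy halving is classical \citep{CM,KL}. \citet{WY} use discrepancy
to bound from below the size of a summary that answers all range queries about
a worst-case point set. A learner has an easier job, since its data are i.i.d.\
and it only has to act well. Our hard distributions come from the dual of a
factorization norm, as do those of \citet{ENU} for local privacy.

\subsection{WHAT WE PROVE}

Let $\disc_\Pi(n)$ be the largest discrepancy of the class $\Pi$ on $n$ contexts
(Definition~\ref{def:disc}). The \emph{coreset size} $n_\Pi(\veps)$ is the
largest $n$ with $\disc_\Pi(n)\ge\veps n$. It lies between about $1/\veps$ and
$(\ln N)/\veps^2$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide
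factors polynomial in $K$, $\log N$, $\log T$ and the bit length of a context.

Section~\ref{sec:alg} gives an algorithm, \CC, whose memory is essentially one
coreset.

\begin{thmU}
For every class $\Pi$ and every $\veps\in[1/T,1/2]$, \CC\ has regret
$O\bigl(\veps T+\sqrt{KT\ln(KT)\ln(NKT/\delta)}\bigr)$ with probability
$1-\delta$. For constant $\delta$ it stores $\tilde O(n_\Pi(\veps))$ bits.
\end{thmU}

Our main result, in Section~\ref{sec:lower}, is a converse for every class:
memory times horizon is at least the square of the coreset size.

\begin{thmL}
There is a constant $C$ such that the following holds for every class $\Pi$,
every $T\ge2$ and every $\veps\ge T^{-1/2}$. If an $S$-bit learner has regret at
most $\veps T$ with probability at least $3/4$ under every distribution, then
\[
S\,T\ \ge\ n_\Pi\bigl(C\veps\sqrt{\ln 2N}\,\ln T\bigr)^2 .
\]
This is so even if the learner sees the rewards of all actions.
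\end{thmL}

Put $f=n_\Pi(T^{-1/2})/T$. By the two theorems, the least memory $S$ that allows
regret $\tilde O(\sqrt T)$ satisfies
\[
\tilde\Omega(f^2)\ \le\ S/T\ \le\ \tilde O(f).
\]
So the history can be shortened by a polynomial factor if and only if the
discrepancy is smaller than $\sqrt T$ by a polynomial factor. For linear
classifiers in a fixed dimension $p\ge2$, the memory is between
$T^{1-2/(p+1)}$ and $T^{1-1/(p+1)}$, up to logarithms. For linear classifiers on
$\log_2T$ binary features it is $\tilde\Theta(T)$.

The bound of Theorem~\ref{thm:lower} weakens when $T$ grows and $\veps$ stays
fixed. In Section~\ref{sec:parity} a different argument shows that, for some
classes, extra rounds are almost no substitute for memory.

\begin{thmP}
Let $K$ be prime, let $\Pi$ be the $N=K^p$ linear forms on $\F_K^p$, and let
$T\ge2$ satisfy $\ln N\ge600\ln T\ln(KT)$. For every $S$-bit learner there is a
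distribution under which, with probability at least $3/4$, its regret is at
least
\[
c\,T\min\Bigl\{1,\ \ln N\sqrt{\frac{K}{S\ln(KT)}}\Bigr\}-\sqrt T ,
\]
where $c>0$ is an absolute constant.
\end{thmP}

Until the regret reaches the statistical rate, this is matched within a factor
$O(\ln KT)$ by a learner that fills its memory with raw examples and then stops
learning. For $K=2$ the proof gives the bound conjectured by \citet{GKLR} up to
a factor $\ln T$, for $T\le2^{c\sqrt p}$ examples. It does not reach the
exponentially many examples of their conjecture.

Section~\ref{sec:oracle} implements \CC\ in polynomial time with a
classification oracle, and Section~\ref{sec:delay} treats delayed rewards. We do
not determine where between $f^2$ and $f$ a given class lies; this is open even
for halfplanes. Our algorithm also loses a factor $\sqrt{\ln KT}$ in regret
relative to that of \citet{Monster}.

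\section{SETTING AND DEFINITIONS}

\subsection{THE SETTING}

We follow the notation of \citet{Monster}. There is a set $X$ of contexts, a
set $A$ of $K\ge2$ actions, and a class $\Pi$ of $N$ policies $\pi:X\to A$. In
round $t$ a pair $(x_t,\vec r_t)\in X\times[0,1]^K$ is drawn independently from
an unknown distribution $D$. The learner sees $x_t$, plays $a_t$, and receives
$r_t=r_t(a_t)$.

The value of a policy is $\eta_D(\pi)=\E[r(\pi(x))]$, a best policy is
$\pimax$, and $\Delta(\pi)=\eta_D(\pimax)-\eta_D(\pi)$. The same notation applies
to randomized rules. The \emph{regret} is $\sum_{t\le T}(\eta_D(\pimax)-r_t)$.
An \emph{argmax oracle} ($\AMO$) takes a list of contexts with real reward
vectors and returns a policy of $\Pi$ with the largest total reward.

\subsection{MEMORY}

\begin{Def}
Let $S\ge1$. An \emph{$S$-bit learner} has, after each round $t$, a state $V_t$
that takes at most $2^S$ values. The state $V_0$ is fixed. The action $a_t$ is a
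function of $t$, $V_{t-1}$, $x_t$ and fresh random bits. The state $V_t$ is a
function of these and of the feedback in round $t$.
\end{Def}

The functions are arbitrary and may depend on $\Pi$ and $T$. Only what is
carried between rounds is charged. Work space within a round is free.

\subsection{DISCREPANCY}

\begin{Def}\label{def:disc}
For an action $a$ and contexts $x_1,\dots,x_k$, not necessarily distinct, the
\emph{imbalance} of a coloring $\chi\in\{\pm1\}^k$ is
\[
\max_{\pi\in\Pi}\Bigl|\sum_{i=1}^k\chi_i\,\I(\pi(x_i)=a)\Bigr| .
\]
Let $\disc_\Pi(n)$ be the maximum, over $a$ and over lists of $k\le n$ contexts,
of the least imbalance of a coloring. Let
$n_\Pi(\veps)=\max\{n\ge0:\disc_\Pi(n)\ge\veps n\}$.
\end{Def}

The next lemma shows that logarithmic changes in $\veps$ change the coreset
size by only logarithmic factors.

\begin{lem}\label{lem:scale}
For $\veps>0$ and $b\ge1$,
\[
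\lfloor1/\veps\rfloor\le n_\Pi(\veps)\le\frac{2\ln2N}{\veps^2},
\qquad
n_\Pi(\veps/b)\le4b^2\ln(2N)\,\bigl(n_\Pi(\veps)+1\bigr).
\]
\end{lem}
\begin{proof}
The first inequality holds because $\disc_\Pi(n)\ge1$ for $n\ge1$. Split $n$
contexts into $\lceil n/n_0\rceil$ groups of size at most $n_0$, color each
group optimally, and flip each group's coloring by a fair coin. Hoeffding's
maximal inequality gives
\[
\disc_\Pi(n)\le\disc_\Pi(n_0)\sqrt{2\lceil n/n_0\rceil\ln2N}.
\]
The second inequality follows with $n_0=1$. With $n_0=n_\Pi(\veps)+1$ and
$n\ge n_0$ we get $\disc_\Pi(n)<2\veps\sqrt{nn_0\ln2N}$, which gives the third.
\end{proof}

\section{THE COMPRESSED COVER ALGORITHM}\label{sec:alg}

The algorithms of \citet{Monster} and \citet{Taming} use the history for two
purposes. They estimate policy values from it, and they search on it for an
action distribution under which good policies have estimates of low variance.
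\CC\ (Algorithm~\ref{alg:cc}) keeps this plan. It uses a summary for the first
purpose, and small batches of fresh contexts for the second.

A \emph{summary} has a buffer for each action $a$ and level $k\ge0$. Its entries
are contexts, called \emph{tokens}, and a token at level $k$ has weight $2^k$.
New tokens enter at level $0$. Whenever a buffer has at least $m$ tokens, we
remove $m$ of them and find a coloring with imbalance at most
$C_3\ln(2m)\disc_\Pi(m)$. The smaller color class moves up one level and the
other is discarded. The \emph{count} of $\pi$ is the total weight, over all $a$,
of the tokens $x$ in the buffers of $a$ that have $\pi(x)=a$.

The constant $C_3\ge2$ comes from Section~\ref{sec:oracle}. The constants $C_1$
and then $C_2$ are chosen sufficiently large.

\begin{algorithm}[t]
\caption{\CC$(\Pi,\veps,\delta,K)$}\label{alg:cc}
Define: $d=\ln\frac{NK}{\veps\delta}$, \quad $g=\ln\frac{Kd}{\veps}$, \quad
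$h=\lceil2\ln\frac K\veps\rceil+2$, \quad
$m=n_\Pi\bigl(\frac{\veps}{C_2Kg^2}\bigr)+1$.

Let $\hat\eta\equiv0$. For each phase $j=0,\dots,\lceil\log_2(1/\veps)\rceil-1$:
\begin{enumerate}
\item Let $\veps_j=2^{-j}$, $M=Kh/\veps_j$, $B=\lceil C_1d/\veps_j\rceil$,
$R=MB$ and $\hat\pi=\argmax_\pi\hat\eta(\pi)$. Start an empty list of policies.
Write $c(x,a)$ for the number of listed policies that play $a$ at $x$.
\item\label{step:select} Repeat $M$ times: follow $\hat\pi$ for $B$ rounds,
keeping their contexts; append to the list
\[
\argmax_{\pi\in\Pi}\ \hat\eta(\pi)+\frac1B\sum_{x\text{ kept}}
\frac1{1+c(x,\pi(x))}\ ;
\]
then discard the contexts.
\item\label{step:collect} Let $W(x,a)=(1+c(x,a))/(M+K)$ and start a new summary.
For $R$ rounds, play $a_t\sim W(x_t,\cdot)$, round $r_t/W(x_t,a_t)$ at random and
without bias to an adjacent integer $Z_t$, and insert $Z_t$ tokens $x_t$ for
action $a_t$.
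\item Let $\hat\eta(\pi)$ be the count of $\pi$ in the new summary, divided by
$R$. Discard the old summary.
\end{enumerate}
After the last phase, follow $\argmax_\pi\hat\eta(\pi)$ forever.
\end{algorithm}

\subsection*{ALGORITHM ANALYSIS}

We bound the error of the summary first, then the variance of $W$, and finally
the regret.

\begin{lem}\label{lem:summary}
A summary always holds $O(Kgm)$ tokens. If at most $2R$ tokens are inserted for
each action, then halving changes the count of every policy by at most
$\veps R/4$ in total.
\end{lem}
\begin{proof}
At most $2MR$ tokens are inserted, and at most half of those entering a level
reach the next one. So there are $O(g)$ levels.

Under the hypothesis, a buffer at level $k$ is halved at most $2R/(2^km)$
times. Each halving changes a count by at most $2^k$ times the imbalance. The
total change is therefore at most
\[
K\cdot O(g)\cdot2R\cdot C_3\ln(2m)\,\frac{\disc_\Pi(m)}m .
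\]
By the choice of $m$, $\disc_\Pi(m)/m<\veps/(C_2Kg^2)$. By
Lemma~\ref{lem:scale}, $\ln2m=O(g+\ln C_2)$. The claim follows for large $C_2$.
\end{proof}

\begin{lem}\label{lem:phase}
With probability at least $1-\delta/4$, at the start of every phase $j$, and
after the last phase with $j=\lceil\log_2(1/\veps)\rceil$,
\begin{equation}\label{eq:inv}
|\hat\eta(\pi)-\eta_D(\pi)|\le\Delta(\pi)/4+\veps_j
\quad\text{for all }\pi\in\Pi .
\end{equation}
On the same event $\Delta(\hat\pi)\le3\veps_j$, and $\Delta(W)\le9\veps_j$ in
every phase $j$.
\end{lem}
\begin{proof}
We apply Bernstein's inequality (Appendix~\ref{app:conc}) with $s=10d$, at most
$3NKh^2/\veps$ times in all. Since $d\ge1$ and $h\le5d$, the failure
probabilities sum to less than $\delta/4$. Assume that none fails.

Eq.~\eqref{eq:inv} is trivial for $j=0$. Suppose it holds for $j$. Then
$\hat\eta(\hat\pi)\ge\hat\eta(\pimax)$ gives
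$\frac34\Delta(\hat\pi)\le2\veps_j$.

Let $\pi_i$ be the $i$th policy appended in Step~\ref{step:select}, and let
$u_i(\pi)=\E_x[1/(1+c(x,\pi(x)))]$ for the list $\pi_1,\dots,\pi_{i-1}$. The $i$th
batch is independent of this list. Hence the batch average is within
$u_i(\pi)/2+\veps_j$ of $u_i(\pi)$, for all $\pi$. Comparing $\pi_i$ with an
arbitrary $\pi$ and using \eqref{eq:inv},
\[
\tfrac12u_i(\pi)+\tfrac34\Delta(\pi_i)
\le2u_i(\pi_i)+\tfrac54\Delta(\pi)+4\veps_j .
\]
Appending $\pi_i$ increases
$\E_x\sum_a\bigl(1+\frac12+\dots+\frac1{c(x,a)}\bigr)$ by exactly $u_i(\pi_i)$.
Thus $\sum_iu_i(\pi_i)\le K(1+\ln M)\le Kh=M\veps_j$. Also $u_i(\pi)$ is
non-increasing in $i$. Averaging over $i$ gives
\[
\tfrac12u_{M+1}(\pi)+\frac3{4M}\sum_i\Delta(\pi_i)
\le6\veps_j+\tfrac54\Delta(\pi).
\]
The rule $W$ mixes the listed policies with the uniform rule, which has weight
$K/(M+K)$. Taking $\pi=\pimax$ gives $\Delta(W)\le8\veps_j+K/M\le9\veps_j$. For
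general $\pi$ we get
\[
\E_x\Bigl[\frac1{W(x,\pi(x))}\Bigr]=(M+K)\,u_{M+1}(\pi)
\le24M(\veps_j+\Delta(\pi)).
\]

In Step~\ref{step:collect}, the variable $Z_t\I(\pi(x_t)=a_t)$ lies in $[0,2M]$,
has mean $\eta_D(\pi)$, and has second moment at most
$48M(\veps_j+\Delta(\pi))$. Since $R\ge C_1Md/\veps_j$, its average is within
$(\veps_j+\Delta(\pi))/4$ of $\eta_D(\pi)$. For each $a$, the variable
$Z_t\I(a_t=a)\in[0,2M]$ has mean at most $1$, so its sum is at most $2R$.
Lemma~\ref{lem:summary} adds an error of at most $\veps/4\le\veps_j/4$. This
proves \eqref{eq:inv} for $j+1$.
\end{proof}

Phase $j$ lasts $\Theta(Khd/\veps_j^2)$ rounds, each with expected regret at
most $9\veps_j$. Since these lengths grow geometrically, the phases contribute
$O(\sqrt{KhdT})$ up to time $T$. Each later round contributes at most $3\veps$,
and Azuma's inequality adds $O(\sqrt{Td})$.

The learner holds two summaries, $B=O(d/\veps)$ contexts, and at most $M+1$
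policies. Lemma~\ref{lem:scale} gives $M=O(m)$. We have proved the following.

\begin{thm}\label{thm:upper}
For all $D$ and $\Pi$, all $T$, and all $\veps,\delta\in(0,1/2]$, with
probability at least $1-\delta$ the regret of \CC\ is
\[
O\Bigl(\veps T+\sqrt{KT\ln(K/\veps)\ln\tfrac{NK}{\veps\delta}}\Bigr).
\]
It stores $O\bigl(Kg\,n_\Pi(\veps/(C_2Kg^2))+d/\veps\bigr)$ contexts, policies
and counters.
\end{thm}

\section{A LOWER BOUND FOR EVERY CLASS}\label{sec:lower}

A learner might improve on \CC\ in three ways:
\begin{enumerate}
\item It may store arbitrary functions of the data instead of examples.
\item It may examine a few policies at a time, since fresh examples keep
arriving.
\item It may earn as much as $\pimax$ without finding any good policy in $\Pi$.
\end{enumerate}
The following theorem limits all three together.

\begin{thm}\label{thm:lower}
There is a constant $C$ such that the following holds for every class $\Pi$,
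every $T\ge2$ and every $\veps\ge T^{-1/2}$. If an $S$-bit learner has regret at
most $\veps T$ with probability at least $3/4$ under every distribution, then
\[
S\,T\ \ge\ n_\Pi\bigl(C\veps\sqrt{\ln 2N}\,\ln T\bigr)^2 .
\]
This is so even if the learner sees the rewards of all actions.
\end{thm}

We prove the two main lemmas here and combine them in
Appendix~\ref{app:lower}.

\subsection{HARD REWARD FUNCTIONS}

Large discrepancy yields a family of reward functions. Each one favors some
policy, yet every fixed direction is nearly orthogonal to most of them. Below,
$\|\cdot\|_*$ is the trace norm and $C_0$ is the constant of
Theorem~\ref{thm:gamma} in Appendix~\ref{app:gamma}.

\begin{lem}\label{lem:hard}
Let $n\ge1$ and $m=2n$. There are an action $a^\circ$, contexts
$\bar x_1,\dots,\bar x_m$, a number $\gamma\ge\disc_\Pi(n)/(C_0\sqrt{2\ln2N})$, a
distribution $\mu$ on $\Pi$, and vectors $v_\pi\in\R^m$ such that, for all $\pi$
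in the support of $\mu$,
\[
\frac1m\sum_{i=1}^mv_\pi(i)\,\I(\pi(\bar x_i)=a^\circ)=\gamma,
\qquad\|v_\pi\|^2\le2m^2,
\qquad\text{and}\qquad
\E_{\pi\sim\mu}\,v_\pi v_\pi^\top\preceq2mI .
\]
\end{lem}
\begin{proof}
Take an action $a^\circ$ and at most $n$ contexts attaining $\disc_\Pi(n)$. Let
$Q$ be the matrix with entries $\I(\pi(x)=a^\circ)$, with a row for each policy
and a column for each context. By Theorem~\ref{thm:gamma} there are probability
vectors $\alpha,\beta$ with
\[
\|\diag(\sqrt\alpha)\,Q\,\diag(\sqrt\beta)\|_*
\ge\disc_\Pi(n)/(C_0\sqrt{\ln2N}).
\]
Repeat the $j$th context $\lceil n\beta_j\rceil$ times, and add further copies
until there are $m$ contexts. Call the new matrix $\bar Q$. The $j$th context now
has frequency at least $\beta_j/2$. Shrinking columns cannot increase the trace
norm, so
\[
\gamma\doteq m^{-1/2}\max_{\|u\|=1}\|\diag(u)\bar Q\|_*
\]
satisfies the stated bound.

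Let $u$ attain this maximum. Choose $U$ of operator norm at most $1$ with
$\ip{U,\diag(u)\bar Q}=\gamma\sqrt m$, and let $b_\pi=\ip{U_\pi,\bar Q_\pi}$ be the
inner product of the rows indexed by $\pi$. Every unit vector $u'$ has
$\ip{u',b}\le\|\diag(u')\bar Q\|_*\le\gamma\sqrt m$, with equality at $u$. Hence
$b=\gamma\sqrt m\,u$.

For $u_\pi\ne0$ put $v_\pi=\sqrt m\,U_\pi/u_\pi$. This gives the first property.
If $\pi$ is drawn with probability $u_\pi^2$, then
$\E\,v_\pi v_\pi^\top\preceq mU^\top U\preceq mI$, and so
$\E\|v_\pi\|^2\le m^2$. Let $\mu$ be this distribution conditioned on
$\|v_\pi\|^2\le2m^2$, an event of probability at least $1/2$.
\end{proof}

\subsection{WHAT A SHORT MESSAGE REVEALS}

We will bias the reward of $a^\circ$ by a small multiple of $v_\pi$, with
$\pi\sim\mu$. Counting information one round at a time is useless, because the
learner can store a whole example. We count it over blocks of $m$ rounds. A
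block can be simulated from one Gaussian vector with a small mean, and the next
lemma bounds what survives the end of the block.

The lemma extends the conditional mean argument of \citet{HOW}. We apply that
argument to the truncated likelihood ratio, which is Lipschitz. As a result we
need no independence among the hypotheses.

\begin{lem}\label{lem:message}
Let $\mu$ be a finitely supported distribution over vectors $v$ with
$\|v\|\le\rho\le1$ and $\E_\mu vv^\top\preceq\lambda I$. Let $O$ be a randomized
function of a vector $G$, taking at most $e^H$ values. Let $\ell_v(O)$ be the
likelihood ratio of $O$ under $G\sim\mathcal N(v,I)$ against
$G\sim\mathcal N(0,I)$, and let $\E_0$ refer to the latter. Then
\[
\E_{v\sim\mu}\,\E_0\bigl(\sqrt{\ell_v(O)}-1\bigr)^2
\le60\lambda H+4e^{-1/(8\rho^2)} .
\]
\end{lem}
\begin{proof}
Let $L_v=\exp(\ip{v,G}-\|v\|^2/2)$ and $\bar L_v=\min\{L_v,e\}$. Then
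\[
\ell_v(O)=\E_0[L_v\mid O]=1+z_v(O)+z'_v(O),
\qquad z_v(O)=\E_0[\bar L_v\mid O]-\E_0\bar L_v ,
\]
where $z'_v$ is defined in the same way from $L_v-\bar L_v$.

Under $\mathcal N(v,I)$, the variable $\ln L_v$ is normal with mean $\|v\|^2/2$
and variance $\|v\|^2$. Therefore
\[
\E_0|z'_v|\le2\,\E_0[L_v\I(L_v>e)]\le2e^{-1/(8\rho^2)} .
\]

Now fix a value $o$ of $O$ and coefficients $c_v$ with $\E_\mu c_v^2\le1$. Let
$F(G)=\E_\mu[c_v\bar L_v]$. Each $\bar L_v$ is an $e$-Lipschitz function of
$\ip{v,G}$. By Cauchy--Schwarz,
\[
|F(G)-F(G')|\le e\,\E_\mu\bigl[|c_v|\,|\ip{v,G-G'}|\bigr]
\le e\sqrt\lambda\,\|G-G'\| .
\]
Eq.~\eqref{eq:gauss} in Appendix~\ref{app:conc} gives
$\E_\mu[c_vz_v(o)]\le e\sqrt{2\lambda\ln(1/\Pr_0[O=o])}$. Maximize over $c$,
square, and average over $o$. Since the entropy of $O$ is at most $H$, we obtain
$\E_\mu\E_0z_v^2\le2e^2\lambda H$.

Finally,
$(\sqrt{\ell_v}-1)^2\le\min\{(\ell_v-1)^2,|\ell_v-1|\}\le4z_v^2+2|z'_v|$, as one
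sees by considering whether $|z'_v|\le|z_v|$.
\end{proof}

\subsection{CONSEQUENCES}

Let $S_\Pi(\veps,T)$ be the least $S$ for which some $S$-bit learner has regret
at most $\veps T$ with probability at least $3/4$ under every distribution.
Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} with
Lemma~\ref{lem:scale} gives the following.

\begin{cor}\label{cor:sandwich}
There is a constant $C$ such that for every $\Pi$, every $\veps\le1/2$ and every
$T\ge CK\ln(K/\veps)\ln(NK/\veps)/\veps^2$,
\[
\tilde\Omega\bigl(n_\Pi(\veps)^2/T\bigr)\ \le\ S_\Pi(\veps,T)\ \le\
\tilde O\bigl(n_\Pi(\veps)\bigr).
\]
\end{cor}

\begin{cor}\label{cor:linear}
Let $K=2$, and consider learners with regret $\tilde O(\sqrt T)$.
\begin{enumerate}
\item Fix $p\ge2$, and let $\Pi$ be all linear classifiers on
$\{1,\dots,T\}^p$. Then $\tilde\Omega(T^{1-2/(p+1)})$ bits are necessary and
$\tilde O(T^{1-1/(p+1)})$ bits are sufficient.
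\item Let $p\ge3$ be odd with $2^p\le T$. Let $\Pi$ be the classifiers
$x\mapsto\I(\ip{w,x}>0)$ on $\{\pm1\}^p$ with $w\in\{\pm1\}^p$. Then
$\tilde\Theta(2^p)$ bits are necessary and sufficient.
\end{enumerate}
\end{cor}

The proof is in Appendix~\ref{app:linear}. In the second part
$n_\Pi(T^{-1/2})=\tilde\Theta(\sqrt{2^pT})$, so the left side of
Corollary~\ref{cor:sandwich} is attained over the whole range of coreset sizes.
The class of the next section attains the right side.

\section{WHEN MORE ROUNDS DO NOT HELP}\label{sec:parity}

Let $K$ be prime, $A=\F_K$, $X=\F_K^p$, and $\pi_\theta(x)=\ip{\theta,x}$ for
$\theta\in\F_K^p$. Assume $T\ge2$ and $\ln N\ge600\ln T\ln(KT)$. Fix an $S$-bit
learner and put
\[
q=\Bigl\lfloor\frac{\ln N}{32\ln KT}\Bigr\rfloor,
\qquad
\veps=\min\Bigl\{1,\sqrt{\frac{Kq\log_2N}{128\,S}}\Bigr\}.
\]
Then $q\ge16\ln T$ and $N\ge(KT)^{32q}$.

Under $D_\theta$, contexts are uniform and the reward of action $a$ is
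$(1+Y)/2$, where $Y\in\{\pm1\}$ has mean $\veps(\I(\pi_\theta(x)=a)-1/K)$. Under
the \emph{null} distribution, written $\Pr_0$ and $\E_0$, the sign $Y$ is fair.
The likelihood ratio of round $t$ is $1+\phi_t$, where
\[
\phi_t=\veps Y_t\bigl(\I(\pi_\theta(x_t)=a_t)-1/K\bigr).
\]
Let $e_{t,k}$ be the $k$th elementary symmetric polynomial in
$\phi_1,\dots,\phi_t$. The likelihood ratio of the first $t$ rounds is
$\sum_ke_{t,k}$.

We cut this sum at degree $q$, as in the low-degree method \citep{Hopkins}. The
cut can be justified one round at a time, because the state retains almost
nothing of degree exactly $q$. An induction over Fourier levels in a similar
spirit appears in \citet{KK}.

Let $I_t$ indicate that any $2q$ or fewer of $x_1,\dots,x_t$ are linearly
independent. Define
\[
b_{t,k}(\theta,v)=\E_0[e_{t,k}I_t\mid V_t=v].
\]
Below, $\theta$ is uniform. We use repeatedly that $\F_K^T$ has at most $(KT)^k$
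vectors of Hamming weight at most $k$.

\begin{lem}\label{lem:overlap}
For $t\le T$ and $k\le q$, we have
$\E_\theta\E_0[b_{t,k}(\theta,V_t)^2]\le4^{-k}e^{q/4}+e^{-q}$.
\end{lem}
\begin{proof}
Draw $V_t$ under the null. Then draw two runs of $t$ rounds independently, each
conditioned on ending in $V_t$. Mark the second run by primes. The quantity to
be bounded is $\E[I_tI'_t\,\E_\theta(e_{t,k}e'_{t,k})]$.

Let $\omega=e^{2\pi i/K}$. Since
$\I(\ip{\theta,x}=a)-1/K=K^{-1}\sum_{c\ne0}\omega^{c(\ip{\theta,x}-a)}$,
\[
e_{t,k}=(\veps/K)^k\sum_{c\in\F_K^t\text{ of weight }k}
\zeta_c\,\omega^{\ip{\theta,\sum_sc_sx_s}},
\]
where $|\zeta_c|=1$ and $\zeta_c$ does not depend on $\theta$. Let $\mathcal P$
be the set of pairs $(c,c')$ of weight-$k$ vectors with
$\sum_sc_sx_s=\sum_sc'_sx'_s$. Orthogonality of characters gives
$\E_\theta(e_{t,k}e'_{t,k})\le(\veps/K)^{2k}|\mathcal P|$.

Let $Z$ be the dimension of the span of $\mathcal P$. If $I'_t=1$, then $c$
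determines $c'$, so $|\mathcal P|\le(KT)^q$. Moreover, the vectors $c$ that occur
span a space of dimension at most $Z$. They are therefore determined by some set
of at most $Z$ coordinates, of which at most $k$ are nonzero. Using
$4\veps^2\le K^2$,
\begin{equation}\label{eq:count}
(\veps/K)^{2k}|\mathcal P|
\le(\veps/K)^{2k}\sum_{i\le k}\binom ZiK^i
\le4^{-k}\sum_i\binom Zi\Bigl(\frac{4\veps^2}K\Bigr)^i
\le4^{-k}e^{4\veps^2Z/K}.
\end{equation}

It remains to show that $Z$ is small. For two \emph{unconditioned} independent
runs, any $z$ linearly independent relations among the $2t$ contexts hold
together with probability $N^{-z}$. For such runs the event $Z\ge z$ therefore
has probability $P_z\le((KT)^{2q}/N)^z\le N^{-z/2}$. For our coupled runs, its
probability is at most
\[
\sum_v\frac{\min\{\Pr_0[V_t=v]^2,\ P_z\}}{\Pr_0[V_t=v]}
\le2^S\sqrt{P_z}\le2^SN^{-z/4}.
\]
Take $z$ to be the least integer above $8S/\log_2N$. The bound is then at most
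$N^{-1/8}$, so this event contributes at most $(KT)^qN^{-1/8}\le e^{-q}$. Off
the event, the choice of $\veps$ bounds \eqref{eq: count} by $4^{-k}e^{q/4}$.
\end{proof}

Let $\Lambda_t=\sum_{k\le q}e_{t,k}$. Define a signed measure on states by
$\nu_{t,\theta}(v)=\E_0[\Lambda_tI_t\,\I(V_t=v)]$.

\begin{lem}\label{lem:truncate}
For $t\le T$, the law of $V_t$ under $D_\theta$ is within $\ell_1$ distance
$3Te^{-q/2}$ of $\nu_{t,\theta}$, on average over $\theta$.
\end{lem}
\begin{proof}
The two agree at $t=0$. Under the null, round $t+1$ depends on the past only
through $V_t$. So applying the transition kernel of round $t+1$ under $D_\theta$
to $\nu_{t,\theta}$ gives the measure
$v\mapsto\E_0[\Lambda_tI_t(1+\phi_{t+1})\I(V_{t+1}=v)]$. Now
\[
\Lambda_tI_t(1+\phi_{t+1})-\Lambda_{t+1}I_{t+1}
=e_{t,q}I_t\,\phi_{t+1}+\Lambda_{t+1}(I_t-I_{t+1}).
\]
In the first term, the same Markov property lets us replace $e_{t,q}I_t$ by
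$b_{t,q}(\theta,V_t)$. Since $|\phi_{t+1}|\le1$, this term has $\ell_1$ norm at
most $\E_0|b_{t,q}(\theta,V_t)|$. By Lemma~\ref{lem:overlap}, the average of that
over $\theta$ is at most $\sqrt2e^{-q/2}$. The second terms, summed over all
rounds, have norm at most
$(KT)^q\Pr_0[I_T=0]\le(KT)^{3q}/N\le e^{-q}$. Transition kernels do not increase
$\ell_1$ norms, so the errors add.
\end{proof}

Call a state \emph{good for $\theta$} in round $t+1$ if, from that state, the
learner plays $\pi_\theta(x)$ with probability more than $3/4$. Distinct policies
agree with probability $1/K\le1/2$, so a state is good for at most one $\theta$.
By Cauchy--Schwarz and Lemma~\ref{lem:overlap}, the mass that $\nu_{t,\theta}$
gives to the states good for $\theta$ is on average at most
\[
N^{-1/2}\sum_{k\le q}\bigl(\E_\theta\E_0\,b_{t,k}^2\bigr)^{1/2}
\le N^{-1/2}(q+1)\sqrt2\,e^{q/8}\le e^{-q}.
\]
Apply Lemma~\ref{lem:truncate} and sum over rounds. For some $\theta$, the
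learner ever reaches a good state with probability at most
$4T^2e^{-q/2}\le1/16$.

In any other state its expected regret for the round is at least $\veps/8$. By
Azuma's inequality, the regret is at least $\veps T/8-\sqrt T$ with probability
at least $1-1/16-e^{-2}$. This proves the theorem.

\begin{thm}\label{thm:parity}
Let $K$ be prime, let $\Pi$ be the $N=K^p$ linear forms on $\F_K^p$, and let
$T\ge2$ satisfy $\ln N\ge600\ln T\ln(KT)$. For every $S$-bit learner there is a
distribution under which, with probability at least $3/4$, its regret is at
least
\[
c\,T\min\Bigl\{1,\ \ln N\sqrt{\frac{K}{S\ln(KT)}}\Bigr\}-\sqrt T ,
\]
where $c>0$ is an absolute constant.
\end{thm}

For comparison, run \CC\ on this class with $\delta=1/4$ and $\veps\ge1/T$, and
store the triples $(x_t,a_t,Z_t)$ in place of each summary. This takes
$O(K\ln(KT)\ln^2N/\veps^2)$ bits. Hence $S$ bits allow regret
\[
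O\Bigl(T\ln N\sqrt{K\ln(KT)/S}+\sqrt{KT\ln(KT)\ln N}\Bigr).
\]

For $K=2$, a round is equivalent to one parity example whose label is right with
probability $1/2+\veps/4$. The proof bounds the probability of any family of
sets of states that are disjoint for different $\theta$. It therefore also
applies to recovering $\theta$, which gives the bound $\Omega(p^2/(\veps^2\ln T))$
mentioned in the introduction.

\section{USING AN ARGMAX ORACLE}\label{sec:oracle}

Each $\argmax$ in Algorithm~\ref{alg:cc} is one call to $\AMO$ on the stored
contexts. It remains to find the colorings. We use the following result.

\begin{thm}[\citealp{DNTT}]\label{thm:dntt}
Let $u_1,\dots,u_m$ be vectors, and let a norm be given by a membership oracle
for its unit ball. Suppose that every subset of the vectors has a signed sum of
norm at most $\beta$. A randomized polynomial-time algorithm finds, with
probability at least $1/2$, a signed sum of all $m$ vectors of norm at most
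$C_3\ln(2m)\beta$, where $C_3$ is an absolute constant.
\end{thm}

Given $m$ tokens, define the norm of $\chi\in\R^m$ to be the larger of
$\|\chi\|_\infty$ and the expression in Definition~\ref{def:disc}. Two calls to
$\AMO$ evaluate it. Its unit ball lies between the Euclidean balls of radii
$m^{-1/2}$ and $m^{1/2}$.

Apply Theorem~\ref{thm:dntt} to the standard basis, with $\beta=\disc_\Pi(m)$,
and keep the best of $O(d)$ attempts. There are $e^{O(d)}$ halvings in all, so
with probability $1-\delta/4$ every one of them meets the required bound.

\begin{thm}
Given the buffer size $m$, the guarantees of Theorem~\ref{thm:upper} hold for an
implementation that uses $\mathrm{poly}(K,1/\veps,\log(N/\delta))$ time and calls
to $\AMO$ in each round.
\end{thm}

\section{DELAYED FEEDBACK}\label{sec:delay}

Suppose each reward arrives $\tau$ rounds late, together with its context and
action. \citet{Monster} showed that the cost of such a delay is additive in the
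i.i.d.\ setting. This remains true with small memory.

\begin{thm}
With delay $\tau$, a modification of \CC\ has the regret bound of
Theorem~\ref{thm:upper} plus $6\tau$, and stores one more counter.
\end{thm}
\begin{proof}
After Step~\ref{step:collect}, follow $\hat\pi$ for $\tau$ rounds while the
remaining rewards arrive. The rule $W$ does not change in this time, so
$W(x_t,a_t)$ can be recomputed when the reward comes. By Lemma~\ref{lem:phase},
the waiting rounds have total expected regret at most
$\sum_j3\veps_j\tau\le6\tau$.
\end{proof}

\appendix

\section{Probability Inequalities}\label{app:conc}

We use three standard facts.

\emph{Bernstein.} The average of $n$ i.i.d.\ variables in $[0,b]$ with second
moment at most $V$ is within $\sqrt{2Vs/n}+bs/n$ of its mean, except with
probability $2e^{-s}$.

\emph{Azuma.} A sum of $T$ adapted variables in $[0,1]$ exceeds the sum of their
conditional means by $s\sqrt T$ with probability at most $e^{-2s^2}$. The same
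holds in the other direction.

\emph{Gaussian concentration.} If $G$ is standard normal and $F$ is
$L$-Lipschitz, then $\E e^{s(F(G)-\E F(G))}\le e^{s^2L^2/2}$. By Jensen's
inequality, any event $\mathcal E$ of positive probability, which may involve
further randomness, then satisfies
\begin{equation}\label{eq:gauss}
\E[F(G)\mid\mathcal E]-\E F(G)\le L\sqrt{2\ln(1/\Pr[\mathcal E])}.
\end{equation}

We also need a weak form of the Hellinger chain rule \citep{Jayram}.

\begin{lem}\label{lem:chain}
Let $P\ll P_0$ be laws of a finite sequence $O_1,O_2,\dots$, and let $\ell_j$ be
the likelihood ratio of $O_j$ given its predecessors. Put
$\Gamma=\sum_j\E_0(\sqrt{\ell_j}-1)^2$. Then the total variation distance between
$P$ and $P_0$ is at most $2\sqrt\Gamma+5\Gamma$.
\end{lem}
\begin{proof}
Let $\xi_j=\sqrt{\ell_j}-1$ and $\Xi=\sum_j\xi_j^2$. Given the past, $\ell_j$ has
mean $1$ under $P_0$, so the conditional mean of $\xi_j$ is $-1/2$ times that of
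$\xi_j^2$. Hence $\E_0|\sum_j\xi_j|\le\sqrt\Gamma+\Gamma/2$.

If $\Xi\le1/4$, then $\ln\prod_j\ell_j\ge2\sum_j\xi_j-2\Xi$. Otherwise $1\le4\Xi$.
In both cases $(1-\prod_j\ell_j)_+\le2|\sum_j\xi_j|+4\Xi$. The distance is the
expectation of the left side.
\end{proof}

\section{Factorization Norm}\label{app:gamma}

For a matrix $Q$, let
\[
\gamma_2(Q)=\max_{\alpha,\beta}\|\diag(\sqrt\alpha)\,Q\,\diag(\sqrt\beta)\|_* ,
\]
where $\alpha$ and $\beta$ range over probability vectors. This equals the usual
factorization norm \citep{LSS}. Let $\mathrm{herdisc}(Q)$ be the maximum of
$\min_{\chi}\|Q'\chi\|_\infty$ over column submatrices $Q'$ of $Q$, where $\chi$
ranges over sign vectors.

\begin{thm}[\citealp{MNT}]\label{thm:gamma}
There is a constant $C_0$ such that every matrix $Q$ with $N$ rows satisfies
\[
\frac{\gamma_2(Q)}{C_0\ln2N}\le\mathrm{herdisc}(Q)\le
C_0\sqrt{\ln2N}\,\gamma_2(Q).
\]
\end{thm}

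\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Preliminaries}

Let $n=n_\Pi(C\veps\sqrt{\ln2N}\ln T)$. We may assume $n>\sqrt T$, so
$\veps n\ge1$. Take $m=2n$, $a^\circ$, $\bar x_i$, $\gamma$, $\mu$ and $v_\pi$
from Lemma~\ref{lem:hard}. Then $\gamma\ge C'\veps n\ln T$, where
$C'=C/(\sqrt2C_0)$. Put $\sigma=100\veps/\gamma$. For large $C$,
\begin{equation}\label{eq:params}
m\le T,\qquad\sigma\le\veps,\qquad\sigma m\le\frac{200}{C'\ln T}\le\frac12 .
\end{equation}
The first of these uses Lemma~\ref{lem:scale}.

For $\pi$ in the support of $\mu$, let $\psi=\sigma v_\pi$ and define $D_\pi$ as
follows. Draw $i$ uniformly from $\{1,\dots,m\}$ and show the context $\bar x_i$.
Let $Y$ be the sign of an $\mathcal N(\psi(i),1)$ variable. Action $a^\circ$ has
reward $(1+Y)/2$, and all other actions have reward $1/2$. The null distribution
is the same with $\psi=0$. We let the learner see $Y$ in every round.

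By Taylor's theorem, $\E[Y\mid i]$ is within $\psi(i)^2/4$ of $\kappa\psi(i)$,
where $\kappa=0.797\ldots$ is twice the standard normal density at zero. The
average of this error over $i$ is at most $\sigma^2m/2\le\veps$. Consequently the
policy $\pi$ has value at least
\[
\tfrac12+\tfrac12(\kappa\sigma\gamma-\veps)\ge\tfrac12+39\veps .
\]

\subsection{Small Regret Gives a Test}

Let $w_t(i)$ be the probability that the learner, in state $V_{t-1}$, would play
$a^\circ$ at $\bar x_i$. Put $g_t=|\ip{w_t,\psi}|/m$. Under $D_\pi$, the
conditional mean of $r_t$ is at most $(1+g_t+\veps)/2$. By Azuma's inequality and
$\sqrt T\le\veps T$, the regret is at least $37.5\,\veps T-\frac12\sum_tg_t$ with
probability at least $1-e^{-2}$. The hypothesis on the learner therefore gives
\[
\Pr\nolimits_{D_\pi}\Bigl[\sum_tg_t\ge73\,\veps T\Bigr]\ge0.61 .
\]

Cut the rounds into at most $2T/m$ consecutive blocks of length at most $m$.
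Independently of the run, choose a uniform round $t_j$ in each block $j$. Let the
\emph{message} $O_j$ consist of $V_{t_j-1}$ and the state at the end of block $j$.
Define
\[
\Sigma=\sum_j(\text{length of block }j)\cdot g_{t_j}.
\]
Given $\pi$, this is a function of the chosen rounds and the messages.

Each term of $\Sigma$ is at most
$\sqrt m\,\|\psi\|\le\sqrt{2m}\,\sigma m\le\sqrt T\le\veps T$. Given the run,
$\Sigma$ thus has mean $\sum_tg_t$ and variance at most $\veps T\sum_tg_t$. By
Chebyshev's inequality,
\[
\Pr\nolimits_{D_\pi}[\Sigma\ge36\,\veps T]\ge0.61\,(1-4/73)\ge0.57 .
\]

Under the null, with $\pi\sim\mu$ independent of the run, we have
$\|w_t\|^2\le m$ and $\E\psi\psi^\top\preceq2\sigma^2mI$. Hence
$\E g_t\le\sqrt2\sigma\le\sqrt2\veps$. By Markov's inequality, the same event has
probability at most $0.04$.

So the laws of the messages under $D_\pi$ and under the null are at total
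variation distance at least $0.53$, on average over $\pi\sim\mu$ and the chosen
rounds. Fix a choice of rounds for which the average over $\pi$ is at least
$0.53$.

\subsection{Small Memory Defeats the Test}

Let $k=\lceil\log_2(400T)\rceil$. For each block, draw an $m\times k$ array $G$ of
independent entries $G_{i,s}\sim\mathcal N(\psi(i),1)$. Simulate the block by
drawing its indices uniformly, and taking $Y$ to be the sign of $G_{i,s}$ at the
$s$th occurrence of index $i$. If $s>k$, use a fair coin.

A given index occurs more than $k$ times in a given block with probability at
most $1/(k+1)!\le2^{-k}$. The whole simulation is therefore exact except with
probability $2T2^{-k}\le0.005$. This holds under $D_\pi$ and under the null, so
the simulated messages still have average distance at least $1/2$.

Let $\Gamma$ be the quantity of Lemma~\ref{lem:chain} for the simulated messages,
averaged over $\pi\sim\mu$. By concavity, $2\sqrt\Gamma+5\Gamma\ge1/2$. Hence
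$\Gamma\ge1/40$.

On the other hand, once the earlier messages are fixed, $O_j$ is a randomized
function of $G$ with at most $4^S$ values. The law of the earlier messages under
the null does not involve $\pi$. The mean of $G$ consists of $k$ copies of
$\psi$, so Lemma~\ref{lem:message} applies with
\[
\lambda=2k\sigma^2m,\qquad\rho^2=2k\sigma^2m^2,\qquad H=2S\ln2 .
\]
By \eqref{eq:params}, $\rho^2=O(1/(C'^2\ln T))$. For large $C$ this gives
$\rho\le1$ and $8Te^{-1/(8\rho^2)}\le1/80$. Summing over at most $2T/m$ blocks,
\[
\frac1{40}\le\Gamma\le400\,k\sigma^2ST+\frac1{80}.
\]
Since $\sigma\le100/(C'n\ln T)$ and $k=O(\ln T)$, we conclude that
$ST=\Omega(C'^2n^2\ln T)$. For large $C$ this is at least $n^2$. \qed

\section{Proof of Corollary~\ref{cor:linear}}\label{app:linear}

\paragraph{Fixed dimension.}
Here $\ln N=O(\ln T)$. Halfspaces on any $n$ points of $\R^p$ have discrepancy
$O(n^{1/2-1/(2p)})$ \citep{Mat}, and this order is attained on grids
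\citep{Alexander}. Hence $n_\Pi(T^{-1/2})=\Theta(T^{p/(p+1)})$. Both bounds follow
from Corollary~\ref{cor:sandwich} and Lemma~\ref{lem:scale}.

\paragraph{Binary features.}
Write $p=2k+1$ and $F(x)=\I(\sum_jx_j>0)$. Let $Q$ be the matrix with entries
$\I(\ip{w,x}>0)$. Its singular values are $2^p$ times the absolute Fourier
coefficients of $F$. Taking $\alpha$ and $\beta$ uniform gives
$\gamma_2(Q)\ge\|\hat F\|_1$.

The function $F'(x)=F(x,1)-F(x,-1)$ on $\{\pm1\}^{2k}$ is the indicator of the
balanced strings, and $\|\hat F\|_1\ge\|\hat F'\|_1/2$. Consider the function
$i^{\#\{j:\,x_j=-1\}}$, where $i=\sqrt{-1}$. It is constant on the balanced
strings, and all its Fourier coefficients have modulus $2^{-k}$. By Parseval's
identity,
\[
2^{-k}\|\hat F'\|_1\ge\Pr[x\text{ is balanced}]\ge\frac1{2\sqrt k}.
\]
Theorem~\ref{thm:gamma} now gives $\disc_\Pi(2^p)=\tilde\Omega(2^{p/2})$.

Since $\lceil\sqrt{2^pT}\,\rceil\ge2^p$, monotonicity of $\disc_\Pi$ shows that
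$n_\Pi(\veps)\ge\sqrt{2^pT}$ for some $\veps=\tilde\Omega(T^{-1/2})$. By
Lemma~\ref{lem:scale} and Theorem~\ref{thm:lower}, regret $\tilde O(\sqrt T)$
requires $\tilde\Omega(2^p)$ bits.

For the upper bound, \CC\ can be run on any class in $\tilde O(N)$ bits. For each
policy, keep its exact count in each summary, its multiplicity in the list, and
its running sum in Step~\ref{step:select}. Round the terms of that sum at random
and without bias to $0$ or $1$. The proof of Lemma~\ref{lem:phase} is unchanged.
\qed

\end{document}
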